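# Degrees of Freedom in Rank Constrained Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matrix is fully observed in Gaussian noise, the degrees of freedom of its best rank $K$ approximation have a closed-form unbiased estimator, the divergence of the fit. This paper determines what happens when entries are missing or unevenly replicated. For every rank, sampling pattern and table of replication counts, we show that an estimator unbiased for all mean matrices exists if and only if the least squares fit consists of rescaled truncated singular value decompositions of disjoint, fully observed submatrices, and interpolates the remaining entry averages. For every other design, the divergence is biased downward at every mean matrix.

The bias can be of leading order. Suppose that $K$ is fixed, the two dimensions are comparable, and the number of uniformly sampled entries is between $1+\varepsilon$ and a constant times the number of free parameters. Then, with probability tending to one, the divergence misses at least a fixed fraction of the degrees of freedom. This holds simultaneously for all mean matrices with entries bounded by a fixed multiple of the noise level, including those of rank $K$.

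**Keywords:** Degrees of freedom, matrix completion, model selection, Stein's unbiased risk estimator, weighted low rank approximation.

## 1 Introduction

Fitting a matrix of given rank to an incomplete table by least squares is a basic tool of multivariate analysis (see, e.g., Gabriel and Zamir, 1979; Srebro and Jaakkola, 2003). To choose the rank or assess the fit with a criterion such as $C_p$, one needs its degrees of freedom (Ye, 1998; Efron, 2004). Following Stein (1981), these are usually estimated by the divergence of the fitted values.

For a complete table this approach succeeds. Yuan (2011) computed the divergence of the truncated singular value decomposition and of reduced rank regression, and found that it exceeds the number of free parameters. Related formulas were obtained by Candès, Sing-Long and Trzasko (2013), Mukherjee et al. (2015), and Mazumder and Weng (2020). Hansen (2018) proved that Stein's identity holds for the truncated decomposition despite its discontinuity.

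For incomplete tables, Yuan (2011) and Deledalle et al. (2012) treated nuclear norm penalties, where the fit is Lipschitz. The rank constrained fit is harder. It reduces to a singular value decomposition when the weights of the entries form a positive matrix of rank one, but it is NP-hard to compute in general (Gillis and Glineur, 2011). Hansen and Sokol (2014) showed that the divergence of least squares on a closed set falls short of the degrees of freedom, in expectation, by an integral against a nonnegative singular measure. They left open whether this bias can be estimated or bounded. For variable selection it was studied by Tibshirani (2015) and Mikkelsen and Hansen (2018). Nonconvexity alone does not force a bias, as the complete table shows. These results therefore do not tell us which completion problems have one, or whether it matters in large problems.

We address both questions. First, we classify all sampling designs, at all ranks, for which the degrees of freedom can be estimated without bias. No incoherence, randomness or identifiability is assumed. The formula of Yuan (2011), applied to disjoint submatrices, turns out to cover every case in which unbiased estimation is possible. Second, we prove that the bias is proportional to the sample size for sparse designs with few fully observed $2\times2$ submatrices, provided the sample size exceeds the parameter count by a fixed factor and the mean entries are bounded. This covers uniform sampling in the regime of approximate recovery studied by Keshavan, Montanari and Oh (2010).

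Both results come from one observation. Absence of bias forces the loss, minimized over all fitted values but one, to be convex in the remaining value. Since rank is unchanged by rescaling rows and columns, this convexity holds for a whole family of weights. Extreme members of the family freeze some entries and release others, and they show that certain slices of the model must be linear.

Section 2 gives the classification, Section 3 treats the size of the bias, and Section 4 contains the proofs.

## 2 Rank Constrained Matrix Completion

Let $M$ be an unknown $m_1\times m_2$ matrix with $m_1\le m_2$. We observe
$$Y_\ell=M_{e_\ell}+\epsilon_\ell,\qquad \ell=1,\dots,n,$$
where $e_1,\dots,e_n$ are positions in the matrix and the $\epsilon_\ell$ are independent $\mathrm N(0,\tau^2)$ variables with $\tau$ known. Degrees of freedom, risk and unbiasedness are understood conditionally on the positions.

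Let $w_e$ be the number of observations of entry $e$, and let $\Omega=\{e:w_e>0\}$. The entry averages $y_e\sim\mathrm N(M_e,\tau^2/w_e)$, $e\in\Omega$, are sufficient. Write $\|x\|_w^2=\sum_e w_ex_e^2$. We regard $\Omega$ as the edge set of a bipartite graph whose vertices are the rows and columns.

### 2.1 Degrees of Freedom

Fix $K\ge1$. For a set $E$ of entries, let $A_E$ be the restriction of a matrix $A$ to $E$, and put
$$S(E)=\text{closure of }\{A_E:\operatorname{rank}(A)\le K\}.$$
The fitted values are
$$\hat\mu(y)=\operatorname*{argmin}_{x\in S(\Omega)}\|x-y\|_w^2 .$$
The closure is needed because the infimum over matrices may not be attained. The minimizer is unique for almost every $y$ (Hansen and Sokol, 2014), and we take a measurable selection elsewhere. The rank of $M$ is unrestricted, as it must be when several values of $K$ are compared.

The degrees of freedom and the divergence are
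$$\mathrm{df}(M)=\frac1{\tau^2}\sum_{e\in\Omega}w_e\operatorname{cov}(\hat\mu_e,y_e),\qquad \widehat{\mathrm{df}}=\sum_{e\in\Omega}\frac{\partial\hat\mu_e}{\partial y_e}.$$
The derivatives exist almost everywhere. The risk satisfies
$$\mathbb E\|\hat\mu-M_\Omega\|_w^2=\mathbb E\sum_\ell(Y_\ell-\hat\mu_{e_\ell})^2-n\tau^2+2\tau^2\,\mathrm{df}(M).$$
It therefore has an unbiased estimator exactly when $\mathrm{df}(M)$ does. Write
$$\operatorname{bias}(M)=\mathrm{df}(M)-\mathbb E\,\widehat{\mathrm{df}}.$$
The risk estimate based on $\widehat{\mathrm{df}}$ is too small on average by $2\tau^2\operatorname{bias}(M)$.

### 2.2 Designs That Admit an Unbiased Estimator

A *block* is a maximal fully observed submatrix with more than $K$ rows and more than $K$ columns. Its rows and columns need not be contiguous. Consider the following conditions.

* **(C1)** No two blocks share an entry.
* **(C2)** On each block, the matrix of counts $(w_{ij})$ has rank one.
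* **(C3)** Every $x\in\mathbb R^\Omega$ that has rank at most $K$ on each block belongs to $S(\Omega)$.

Under these conditions the problem splits. Outside the blocks, $\hat\mu_e=y_e$. On a block $Q$, the matrix $(\sqrt{w_{ij}}\,\hat\mu_{ij})$ is the rank $K$ truncation of $(\sqrt{w_{ij}}\,y_{ij})$. Denote the dimensions of the latter by $p_Q\times q_Q$ and its singular values by $\sigma_{Q,1}\ge\sigma_{Q,2}\ge\cdots$.

**Theorem 1** *For every design and every $K\ge1$, the following are equivalent.*

*(a) $\operatorname{bias}(M)=0$ for at least one $M$.*

*(b) Some statistic is unbiased for $\mathrm{df}(M)$ at all $M$ in a nonempty open subset of $\mathbb R^{m_1\times m_2}$.*

*(c) Conditions (C1)–(C3) hold.*

*If they hold, then the divergence is unbiased for every $M$ and equals*
$$\widehat{\mathrm{df}}=|\Omega|-\sum_Q(p_Q-K)(q_Q-K)+2\sum_Q\sum_{k\le K<l}\frac{\sigma_{Q,l}^2}{\sigma_{Q,k}^2-\sigma_{Q,l}^2}.\tag{1}$$
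*Otherwise $\operatorname{bias}(M)>0$ for every $M$.*

Formula (1) is that of Yuan (2011), summed over blocks. The content of the theorem is the necessity of (C1)–(C3).

Small changes to a complete design violate these conditions. If $m_1\ge K+2$, deleting one entry creates two overlapping blocks. If $m_1>K$, observing one entry twice and all others once violates (C2).

A design with no block admits an unbiased estimator only if the fit interpolates every $y$. This is stricter than a parameter count. The off-diagonal entries of a $4\times4$ matrix number twelve, as do the parameters at rank two, yet an open set of such data has no rank two completion (Bernstein, Blekherman and Sinn, 2020). Hence this design has no unbiased estimator for $K=2$.

We do not give a combinatorial test for (C3) at general rank. At rank one the criterion is explicit.

**Corollary 2** *For $K=1$, the statements in Theorem 1 hold if and only if every cycle of $\Omega$ lies in a fully observed submatrix on which $(w_{ij})$ has rank one.*

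## 3 Size of the Bias

A nonzero bias might still be negligible in large problems. We now show that in sparse designs it is not.

### 3.1 Sparse Designs

For $e=(a,b)\in\Omega$, let $V_r(e)$ be the set of vertices within graph distance $r$ of row $a$ or column $b$. Let $E(e)$ be the set of observed entries with an endpoint in $V_2(e)$. Call $e$ *$D$-sparse* if it lies in no fully observed $2\times2$ submatrix and $\sum_{f\in E(e)}w_f\le D$.

**Theorem 3** *For all $\varepsilon,B>0$ and $D\ge1$ there is $c=c(\varepsilon,B,D)>0$ with the following property. If the number $N$ of $D$-sparse entries satisfies $N\ge(1+\varepsilon)K(m_1+m_2)$, then*
$$\operatorname{bias}(M)\ge cN\qquad\text{whenever }\max_{i,j}|M_{ij}|\le B\tau .$$

Nothing is assumed about the rest of the design. The bound applies to $M=0$ and to bounded matrices of rank exactly $K$, so it is not an effect of misspecification.

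### 3.2 Uniform Sampling

**Corollary 4** *Fix $K\ge1$ and $\varepsilon>0$. Let the positions $e_\ell$ be independent and uniform. Suppose that $m_1\to\infty$, $m_2=O(m_1)$ and $n\ge(1+\varepsilon)K(m_1+m_2)$.*

*(i) With probability tending to one, the statements in Theorem 1 fail. In particular, neither the degrees of freedom nor the risk has an estimator that is unbiased for all $M$.*

*(ii) Suppose also that $n=O(m_1)$, and fix $B>0$. There is $c>0$ such that, with probability tending to one,*
$$\operatorname{bias}(M)\ge c\,\max\left\{n,\ \mathrm{df}(M),\ \tau^{-2}\,\mathbb E\|\hat\mu-M_\Omega\|_w^2\right\}$$
*for all $M$ with $\max_{i,j}|M_{ij}|\le B\tau$.*

In the setting of (ii), Stein's risk estimate is thus wrong at leading order. The constant comes from a compactness argument and is not explicit. We make no claim about the size of the bias when $n/m_1\to\infty$.

## 4 Proofs

By rescaling we take $\tau=1$. We write $\mathbf 1_f$ for the coordinate vector of entry $f$, and $y_{-f}$ for $y$ without that coordinate.

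### 4.1 Jumps and Convex Profiles

Let $E$ be a finite set with positive weights $w$. Let $\Psi:\mathbb R^E\to[0,\infty]$ be lower semicontinuous and somewhere finite. A *fit* for $(\Psi,y)$ is a minimizer of
$$L_y(x)=\Psi(x)+\|x-y\|_w^2 .$$
Least squares on a closed set corresponds to its *indicator*, which is zero on the set and infinite elsewhere.

Adding the optimality inequalities at two data points shows that the $f$th coordinate of any selection of fits is nondecreasing in $y_f$. Let $\Delta_f(y)$ be the jump of this function at $y_f$, and define
$$\mathcal J(\Psi)=\sum_{f\in E}\int\sum_{y_f}\Delta_f(y)\exp(-\|y\|_w^2)\,dy_{-f}.$$

We say that $\Psi$ has *convex profiles for $w$* if $t\mapsto\min\{L_y(x):x_f=t\}$ is convex for all $y$ and $f$. Equivalently, for all $y,f,x^1,x^2$ and $0<\lambda<1$, there is $x$ with
$$x_f=\lambda x^1_f+(1-\lambda)x^2_f,\qquad L_y(x)\le\lambda L_y(x^1)+(1-\lambda)L_y(x^2).\tag{2}$$

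A change of variables gives the following *rescaling principle*. If $\Psi$ is invariant under a map $(x_f)\mapsto(s_fx_f)$ with all $s_f\neq0$, then convex profiles for $(w_f)$ imply convex profiles for $(s_f^2w_f)$.

We use two standard facts about epi-convergence (Rockafellar and Wets, 1998, Chapter 7). Any sequence of functions $\Psi_k$ as above with $\Psi_k(0)=0$ has a subsequence that epi-converges to another such function $\Psi$. Along that subsequence, if $y_k\to y$, the fits for $(\Psi_k,y_k)$ are bounded and their limit points are fits for $(\Psi,y)$.

**Lemma 5** *If $\Psi_k(0)=0$, $\Psi_k$ epi-converges to $\Psi$, and $\mathcal J(\Psi_k)\to0$, then $\Psi$ has convex profiles for $w$.*

*Proof.* Suppose a profile in coordinate $f$ is not convex. It is lower semicontinuous and grows at least quadratically. Hence a supporting line touches it at points $t_1<t_2$ and lies strictly below it at some $t_0\in(t_1,t_2)$.

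Changing $y_f$ adds an affine function of arbitrary slope to the profile. So there is $y^*$ having fits with $x_f=t_1$ and with $x_f=t_2$, but none with $x_f=t_0$. The set of fits is compact. It therefore misses a slab $|x_f-t_0|\le\eta$ lying strictly between $t_1$ and $t_2$.

By convergence of fits, there is $\rho>0$ such that the fits for $(\Psi_k,y)$ miss the slab whenever $k$ is large and $\|y-y^*\|_\infty\le\rho$. By monotonicity, the fits for $(\Psi,y^*-\rho\mathbf 1_f)$ have $x_f\le t_1$, and those for $(\Psi,y^*+\rho\mathbf 1_f)$ have $x_f\ge t_2$.

Consequently, for large $k$ and all $y_{-f}$ in a fixed neighborhood of $y^*_{-f}$, the fit for $\Psi_k$ passes from one side of the slab to the other as $y_f$ crosses $[y_f^*-\rho,y_f^*+\rho]$. It must jump by at least $2\eta$. Thus $\liminf\mathcal J(\Psi_k)>0$, a contradiction. ∎

**Lemma 6** *If $\Psi$ has convex profiles for every choice of positive weights, then $\Psi$ is convex.*

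*Proof.* The profile in coordinate $f$ equals the profile with $w_f$ halved, plus $w_f(t-y_f)^2/2$. It is therefore strictly convex on its domain, and all fits are unique.

The rest is the usual Bunt–Motzkin argument. Put $g=\Psi+\|\cdot\|_w^2$ and let $\bar g$ be its convex envelope. By superlinear growth and lower semicontinuity, $\bar g$ is lower semicontinuous, and each finite value $\bar g(x)$ is attained by a finite convex combination of values of $g$.

If $x$ is in the relative interior of the domain of $\bar g$, choose a subgradient $\xi$ there. Every point in the combination minimizes $g-\langle\xi,\cdot\rangle$. Uniqueness gives $g(x)=\bar g(x)$. Lower semicontinuity of $g$, applied along segments, extends this to the boundary. Thus $g$ is convex. Now let $w\to0$. ∎

### 4.2 Proof of Theorem 1

**Step 1: Reduction to convex profiles.** Let $\gamma_M$ be the density of $y$. The function $\hat\mu_f$ has linear growth and is nondecreasing in $y_f$. Integration by parts along lines gives the representation of Hansen and Sokol (2014):
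$$\operatorname{bias}(M)=\sum_{f\in\Omega}b_f(M),\qquad b_f(M)=\int\gamma_M\,d\nu_f.\tag{3}$$
Here $\nu_f\ge0$ is the singular part of the distributional derivative of $\hat\mu_f$ in $y_f$. It does not depend on $M$, and it includes the jumps $\Delta_f$ integrated over $y_{-f}$. Put $\nu=\sum_f\nu_f$. The bias is zero everywhere if $\nu=0$, and positive everywhere otherwise.

If (b) holds, we may assume by sufficiency that the statistic is a function $g(y)$. Uniqueness of Laplace transforms gives $g\,dy=\widehat{\mathrm{df}}\,dy+d\nu$, so $\nu=0$. Thus (a) and (b) are both equivalent to $\nu=0$.

For a $p\times q$ matrix in standard Gaussian noise, the rank $K$ truncation has divergence
$$K(p+q-K)+2\sum_{k\le K<l}\frac{\sigma_l^2}{\sigma_k^2-\sigma_l^2},$$
and this is unbiased for its degrees of freedom (Yuan, 2011, Theorem 1; Hansen, 2018). Hence (c) implies (1) and (a).

It remains to derive (c) from $\nu=0$. By Lemma 5 applied to a constant sequence, the indicator of $S(\Omega)$ has convex profiles.

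A *subdesign* $H$ consists of some rows and columns together with all observed entries in them. The indicator of $S(H)$ also has convex profiles: extend $x^1,x^2,y$ by zeros, apply (2), and restrict the result to $H$. By the rescaling principle, this remains true for the weights $\alpha_i\beta_jw_{ij}$, for any positive $\alpha_i,\beta_j$. We write $H-a$ for $H$ with the vertex $a$ removed.

**Step 2: Linear fibers.** Parametrize $A=UV^{\mathsf T}$, where $U$ and $V$ have $K$ columns. Let $r(E)=\dim S(E)$, which is the generic rank of the differential of $(U,V)\mapsto A_E$. For disjoint sets of entries $Z$ and $F$, put
$$C_z=\{x\in\mathbb R^F:(z,x)\in S(Z\cup F)\},\qquad C_z^\circ=\{A_F:\operatorname{rank}(A)\le K,\ A_Z=z\}.$$
For almost every $(U,V)$, the point $z=(UV^{\mathsf T})_Z$ satisfies
$$C_z^\circ\text{ is dense in }C_z,\qquad \dim C_z^\circ=\dim C_z=r(Z\cup F)-r(Z).\tag{4}$$

To see this, apply Hardt's triviality theorem (Bochnak, Coste and Roy, 1998, Theorem 9.3.2) to the projection of $S(Z\cup F)$ to $\mathbb R^Z$. It partitions the image into finitely many semialgebraic pieces, over each of which the family of pairs $(C_z,C_z^\circ)$ is semialgebraically a product. Outside a set of dimension less than $r(Z)$, each $z$ lies in a piece of dimension $r(Z)$ and is interior to it relative to the image. This gives density and the upper bound on dimension. The exceptional set has a null preimage in $(U,V)$, and the constant rank theorem gives the lower bound.

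Call $(U,V)$ *generic* if (4) holds for all $Z$ and $F$, all the differentials have their generic ranks, and any set of at most $K$ rows of $U$, or of $V$, is linearly independent. Almost every pair is generic.

Fix a subdesign $H$, a row $a$ and a column $b$ of it. Let $Z=H-a-b$. Let $F$ consist of the entries of $H$ in row $a$ or column $b$, excluding $(a,b)$. We claim that $C_z$ is a linear subspace for generic $(U,V)$.

Given positive weights $\omega$ on $F$, take $\alpha_a=\beta_b=1/t$ and
$$\beta_j=t\,\omega_{aj}/w_{aj}\quad\text{for }(a,j)\in F,\qquad \alpha_i=t\,\omega_{ib}/w_{ib}\quad\text{for }(i,b)\in F.$$
Let all other factors equal $t$. The new weights equal $\omega$ on $F$ and have order $t^2$ on $Z$. If $(a,b)$ is observed, its weight has order $t^{-2}$.

Lift two points of $C_z^\circ$ to $S(H)$. Apply (2) in a coordinate $f\in F$, with data equal to $z$ on $Z$, arbitrary on $F$, and zero at $(a,b)$. As $t\to\infty$ the losses stay bounded. The resulting points therefore converge to $z$ on $Z$ and, along a subsequence, to a point of $C_z$ on $F$. This limit satisfies (2) for the weights $\omega$. By density and compactness, the same holds for any two points of $C_z$. Lemma 6 shows that $C_z$ is convex.

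The set $C_z$ is also invariant under multiplying row $a$ and column $b$ by independent nonzero constants. It follows that
$$C_z=L_a\oplus L_b,\tag{5}$$
where $L_a$ and $L_b$ are linear subspaces supported on row $a$ and column $b$.

The space $L_a$ contains the row $a$ part of every point of $C_z^\circ$. By (4) applied to $H-b$, its dimension is at least $r(H-b)-r(Z)$. The corresponding bound holds for $L_b$. Hence
$$r(H\setminus\{(a,b)\})+r(H-a-b)\ge r(H-a)+r(H-b).\tag{6}$$

The same argument without a distinguished column shows that the generic fiber of $S(H)$ over $S(H-a)$ is a linear subspace of dimension $r(H)-r(H-a)$.

**Step 3: All linearized constraints come from blocks.** Fix a generic $(U,V)$. As in the rigidity approach to completion (Singer and Cucuringu, 2010; Király, Theran and Tomioka, 2015), consider the space of *stresses*
$$\mathcal N(E)=\{\xi\in\mathbb R^{m_1\times m_2}\text{ supported on }E:\ \xi V=0,\ \xi^{\mathsf T}U=0\}.$$
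It is the orthogonal complement of the range of the differential, so $\dim\mathcal N(E)=|E|-r(E)$.

We have $\mathcal N(H-a)\cap\mathcal N(H-b)=\mathcal N(H-a-b)$. Counting dimensions with (6) therefore gives
$$\mathcal N(H\setminus\{(a,b)\})=\mathcal N(H-a)+\mathcal N(H-b).\tag{7}$$

The stress space of a fully observed submatrix $I\times J$ is $\ker U_I^{\mathsf T}\otimes\ker V_J^{\mathsf T}$, of dimension $(|I|-K)_+(|J|-K)_+$. Call a fully observed $(K+1)\times(K+1)$ submatrix a *square*. A square has a unique nonzero stress up to scale, and none of its entries vanish. The stresses of any fully observed submatrix are spanned by those of its squares.

If $H$ is not fully observed, apply (7) at an unobserved position $(a,b)$. Induction on the number of vertices yields
$$\mathcal N(H)\text{ is spanned by the stresses of the squares in }H.\tag{8}$$

**Step 4: An inequality for the weights.** Consider a subdesign with rows $I\cup\{a\}$ and columns $J\cup\{b\}$, in which row $a$ and column $b$ are fully observed. Suppose that $I\times J$ is either a fully observed $K\times K$ submatrix, or a $(K+1)\times(K+1)$ submatrix with exactly one unobserved entry. We claim that
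$$w_{ib}w_{aj}\le w_{ab}w_{ij}\qquad(i\in I,\ j\in J).\tag{9}$$

Let $T$ be an $I\times J$ matrix of rank $K$. In the second case, require the minor complementary to the unobserved entry to be nonzero. Any $T'$ of rank at most $K$ whose observed entries are close to those of $T$ is then close to $T$, since $\det T'=0$ determines the unobserved entry. In particular, $T'$ has rank $K$.

A matrix of rank at most $K$ extending such a $T'$ has the form
$$A=\begin{pmatrix}T'&T'v\\u^{\mathsf T}T'&u^{\mathsf T}T'v\end{pmatrix}.$$
Put $D_1=\operatorname{diag}(\sqrt{w_{ib}})$, $D_2=\operatorname{diag}(\sqrt{w_{aj}})$ and $G=D_1T'D_2$. The singular value decomposition of $G$ gives
$$\|Gq\|^2+\|G^{\mathsf T}p\|^2\ge2\sigma_K(G)\,|p^{\mathsf T}Gq|.$$
Taking $p=D_1^{-1}u$ and $q=D_2^{-1}v$, we obtain
$$\sum_{i\in I}w_{ib}A_{ib}^2+\sum_{j\in J}w_{aj}A_{aj}^2\ge2\sigma_K(G)\,|A_{ab}|.\tag{10}$$

Let the data $y$ equal $T$ on $I\times J$ and zero elsewhere. Let $P$ be the profile in coordinate $(a,b)$, so that $P(0)=0$. Fix $0<s<\sigma_K(D_1TD_2)$. By (10), points of the model near $y$ have loss at least $2s|x_{ab}|$. The other points have loss bounded away from zero. Thus $P(t)\ge2st$ for small $t>0$, and by convexity for all $t>0$.

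If $\operatorname{rank}(T_0)\le K-1$, the block diagonal matrix with diagonal blocks $T_0$ and $t$ shows that $P(t)\le\|T-T_0\|_w^2+w_{ab}t^2$. Take $t=s/w_{ab}$ and let $s$ increase to its bound:
$$\sigma_K(D_1TD_2)^2\le w_{ab}\|T-T_0\|_w^2 .$$
By continuity this holds for every $T$ of rank at most $K$.

Now let $T_0$ have $K-1$ ones in distinct rows and columns, avoiding row $i$ and column $j$, and zeros elsewhere. Let $T=T_0+\delta\mathbf 1_{(i,j)}$. For small $\delta$ the last inequality is (9).

In the first case, (9) applies to both diagonals of each $2\times2$ submatrix of a square. Every $2\times2$ submatrix of a block lies in a square, so (C2) follows. In the second case, (9) fails at the unobserved entry. Hence
$$\text{no }(K+2)\times(K+2)\text{ submatrix has exactly one unobserved entry.}\tag{11}$$

**Step 5: Blocks do not overlap.** We show that two squares $I_1\times J_1$ and $I_2\times J_2$ sharing an entry $(a,b)$ have a fully observed *span* $(I_1\cup I_2)\times(J_1\cup J_2)$.

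Take a counterexample whose span $H$ has the fewest vertices. After relabeling, it has an unobserved position $(i,j')$ with $i\in I_1\setminus I_2$ and $j'\in J_2\setminus J_1$.

Normalize the stresses of the two squares to equal one at $(a,b)$, and let $\xi$ be their difference. Then $\xi_{ab}=0$, while $\xi_{aj'}$ and $\xi_{ib}$ are nonzero. By (7), some stress of $H-b$ is nonzero at $(a,j')$. By (8), some square $Q$ in $H-b$ contains $(a,j')$.

The square $Q$ avoids row $i$, because $(i,j')$ is unobserved. By minimality, the span of $Q$ and $I_2\times J_2$ is fully observed. Since $Q$ has $K+1$ columns and avoids $b$, it contains a column $j\in J_1\setminus J_2$. Thus $I_2\times(J_2\cup\{j\})$ is fully observed.

If $J_2\setminus J_1$ contained a column other than $j'$, replacing it by $j$ in the second square would give a smaller counterexample. Hence $J_2\setminus J_1=\{j'\}$ and $J_1\setminus J_2=\{j\}$. The symmetric argument starting from $\xi_{ib}\ne0$ gives $I_1\setminus I_2=\{i\}$.

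So $H$ is $(K+2)\times(K+2)$ and its only unobserved position is $(i,j')$. This contradicts (11).

Now suppose two blocks share an entry. Given a row of one and a column of the other, choose squares through the shared entry containing that row and that column, respectively. They show that the corresponding position is observed. The span of the blocks is thus fully observed, and maximality makes them equal. This proves (C1).

**Step 6: There are no further constraints.** Let $\Pi(H)$ be the set of $x\in\mathbb R^H$ all of whose fully observed submatrices have rank at most $K$. Clearly $S(H)\subset\Pi(H)$. We prove equality by induction on the number of rows, the case of no rows being trivial.

Step 5 applies to $H$, so its blocks are disjoint. By (8), $\mathcal N(H)$ is the direct sum of their stress spaces. If row $a$ has $d_a$ entries in $H$, it follows that
$$r(H)-r(H-a)=d_a-\sum_{I\times J:\ a\in I}(|J|-K),\tag{12}$$
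where the sum is over the blocks of $H$.

Let $z=(UV^{\mathsf T})_{H-a}$ with $(U,V)$ generic. For each block in (12), $z$ has rank exactly $K$ on $(I\setminus\{a\})\times J$. The fiber of $\Pi(H)$ over $z$ is obtained by requiring row $a$, on each such $J$, to lie in the corresponding row space. It is a linear space whose dimension is the right side of (12). By Step 2, the fiber of $S(H)$ is a linear subspace of it with the same dimension. The two fibers coincide.

The points $x\in\Pi(H)$ that have rank exactly $K$ on each $(I\setminus\{a\})\times J$ are dense in $\Pi(H)$, because the blocks are disjoint. By induction, the restriction of such an $x$ to $H-a$ is a limit of generic points $z$. The corresponding row spaces converge, so $x$ is a limit of points in the fibers just considered. Hence $x\in S(H)$. This proves (C3) and the theorem. ∎

### 4.3 Proof of Corollary 2

Assume (C1)–(C3), and partition $\Omega$ into its blocks and the remaining single entries. On $S(\Omega)$, the product over the odd edges of a cycle equals the product over its even edges.

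Suppose a cycle is not contained in one block. Then two consecutive edges, meeting at a vertex $v$, belong to different parts. Start from $x\equiv1$ and double the entries at $v$ in one of these two parts. The result lies in $S(\Omega)$ by (C3) but violates the product identity. Thus every cycle lies in a block, and (C2) applies.

Conversely, assume the condition on cycles. Any two vertices of a 2-connected component lie on a common cycle, so the component is fully observed. These components are therefore the blocks, which gives (C1). Applying the condition to 4-cycles gives (C2).

The components and bridges are joined at single vertices in a forest structure. Rank one matrices on them with nonzero entries can be combined one at a time, replacing factors $(u,v)$ by $(tu,v/t)$ to agree at the joining vertex. Taking limits gives (C3). ∎

### 4.4 Proof of Theorem 3

We show that a residual at a sparse entry forces jumps nearby, and then that many residuals are bounded away from zero.

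Fix a $D$-sparse entry $e=(a,b)$. Call $\Psi:\mathbb R^{E(e)}\to[0,\infty]$ *admissible* if

* it is lower semicontinuous;
* it vanishes on all multiples of $\mathbf 1_e$;
* it is invariant under multiplying the entries at any one vertex of $V_2(e)$ by a nonzero constant.

**Lemma 7** *For $\delta,R>0$ there is $\kappa=\kappa(\delta,R,D)>0$ such that the following holds. If $\Psi$ is admissible and $\mathcal J(\Psi)<\kappa$, then $|x_e-y_e|\le\delta$ for every fit $x$ at every $y$ with $\|y\|_w\le R$.*

*Proof.* Up to isomorphism there are finitely many weighted graphs $E(e)$ with distinguished edge $e$. Admissibility is preserved under epi-convergence. By Lemma 5 and convergence of fits, it suffices to show that an admissible $\Psi$ with convex profiles has $x_e=y_e$ at every fit.

Let $F$ be the set of observed entries in row $a$ or column $b$, including $e$. It is a tree with vertex set $V_1(e)$. Since $e$ lies in no 4-cycle, every entry of $Z=E(e)\setminus F$ has an endpoint in $V_2(e)\setminus V_1(e)$.

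Rescaling the vertices of the tree gives $F$ any prescribed positive weights. Rescaling the vertices of $V_2(e)\setminus V_1(e)$ then sends all weights on $Z$ to infinity and leaves those on $F$ unchanged. Apply (2) to two points and data that all equal $z$ on $Z$, and pass to the limit using lower semicontinuity. This shows that $\Phi=\Psi(z,\cdot)$, when somewhere finite, has convex profiles for all weights on $F$. By Lemma 6, $\Phi$ is convex.

Write a point of $\mathbb R^F$ as $(p,q,h)$. Here $h$ is its value at $e$, and $p$ and $q$ are its other values in row $a$ and column $b$. The function $\Phi$ is constant on the orbit
$$\{(sp,\,tq,\,sth):s,t\ne0\}.$$
Averaging over signs shows that the convex hull of this orbit contains all multiples of $(p,0,0)$, $(0,q,0)$ and $(0,0,h)$. It therefore contains their span. If $h\ne0$, we conclude that $\Phi(p,q,h')\le\Phi(p,q,h)$ for every $h'$. Hence every fit satisfies
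$$x_e\in\{0,y_e\}.\tag{13}$$

Now fix $y_{-e}$ and put
$$\psi(t)=\min\Big\{\Psi(x)+\sum_{f\ne e}w_f(x_f-y_f)^2:\ x_e=t\Big\}.$$
This is finite because $\Psi(t\mathbf 1_e)=0$. The function $g(t)=\psi(t)+w_et^2$ is a profile, so it is convex and continuous.

If $2w_eh$ is a subgradient of $g$ at $t$, then $t$ is the $e$th coordinate of a fit for $y_e=h$. By (13), $h=t$ whenever $t\neq0$. Thus $g'(t)=2w_et$ away from zero, and $\psi$ is constant. It follows that $x_e=y_e$ at every fit. ∎

**Conditioning on the remaining data.** Fix the data outside $E(e)$, and let $\Gamma(x')=\sum_{f\in\Omega\setminus E(e)}w_f(x'_f-y_f)^2$. Define
$$\Psi(x)=\min\{\Gamma(x'):x'\in S(\Omega),\ x'_{E(e)}=x\}-\inf_{S(\Omega)}\Gamma,$$
with an empty minimum equal to infinity. The restriction of $\hat\mu$ to $E(e)$ is a fit for $\Psi$.

This $\Psi$ is admissible. Lower semicontinuity holds because $S(\Omega)$ is closed and $\Gamma$ is coercive in the outside coordinates. Invariance holds because no outside entry touches $V_2(e)$.

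To check that $\Psi(t\mathbf 1_e)=0$, take matrices $UV^{\mathsf T}$ along which $\Gamma$ tends to its infimum. Set to zero the rows of $U$ and $V$ indexed by $V_2(e)$. Then reset the two indexed by $a$ and $b$ to have inner product $t$. The outside entries are unchanged, and the restriction to $E(e)$ is $t\mathbf 1_e$.

Since $\|M_{E(e)}\|_w^2\le DB^2$, the density of $y_{E(e)}$ is at least $c_1\exp(-\|y_{E(e)}\|_w^2)$ for some $c_1=c_1(B,D)>0$. Integrating over the outside data in (3) gives
$$\sum_{f\in E(e)}b_f(M)\ge c_1\,\mathbb E\mathcal J(\Psi).$$
Lemma 7 and Markov's inequality now yield
$$\mathbb P(|\hat\mu_e-y_e|>\delta)\le\frac{D(1+B^2)}{R^2}+\frac1{c_1\kappa}\sum_{f\in E(e)}b_f(M).\tag{14}$$

**Many residuals are large.** Let $\Omega_D$ be the set of $D$-sparse entries and put $d=K(m_1+m_2)$. Choose $\eta>0$ with $1-3\eta\ge1/(1+\varepsilon)$, so that
$$(1-2\eta)N\ge d+\eta N.$$
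Choose an integer $L=L(\eta,B)$ with $\mathbb P(|y_e|>L-1)\le\eta/4$ for all $e$. With probability at least $3/4$, at most $\eta N$ entries of $\Omega_D$ have $|y_e|>L-1$.

Let $\delta<1/(3\sqrt D)$ be the reciprocal of an integer. Consider the polynomials
$$(UV^{\mathsf T})_e-k\delta,\qquad e\in\Omega_D,\quad k\in\mathbb Z,\quad |k|\le L/\delta .$$
A family of $s\ge d$ real polynomials of degree at most two in $d$ variables has at most $(C_0s/d)^d$ sign vectors, zeros included, where $C_0$ is absolute (Warren, 1968; Pollack and Roy, 1993). Here $s\le3LN/\delta$ and $(N/d)^d\le\exp(N)$. So there are at most $C_1^N\delta^{-d}$ sign vectors, with $C_1=C_1(L)$. Every point of $S(\Omega)$ is a limit of restrictions of matrices sharing one sign vector.

Suppose at least $(1-2\eta)N$ entries of $\Omega_D$ satisfy both $|y_e|\le L-1$ and $|\hat\mu_e-y_e|\le\delta$. Then, for some sign vector, each of these $y_e$ lies in an interval of length $3\delta$ determined by that vector. The $y_e$ are independent with densities at most $\sqrt D$. A union bound shows that this event has probability at most
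$$C_1^N\delta^{-d}\,2^N\,(3\sqrt D\,\delta)^{(1-2\eta)N}\le(C_2\delta^\eta)^N,$$
where $C_2=C_2(L,D)$. Choose $\delta$ so that $C_2\delta^\eta\le1/4$. With probability at least $1/2$, more than $\eta N$ residuals in $\Omega_D$ then exceed $\delta$ in absolute value. Therefore
$$\sum_{e\in\Omega_D}\mathbb P(|\hat\mu_e-y_e|>\delta)\ge\eta N/2.\tag{15}$$

**Summation.** If $f\in E(e)$ with $e\in\Omega_D$, a path of length at most two joins an endpoint of $f$ to an endpoint of $e$, and all its vertices have degree at most $D$. Each $f$ thus belongs to at most $6D^3$ such sets $E(e)$.

Choose $R$ with $D(1+B^2)/R^2\le\eta/4$. Summing (14) over $\Omega_D$ and using (3) and (15) gives
$$\operatorname{bias}(M)\ge\frac{c_1\kappa\eta}{24D^3}\,N .\qquad∎$$

### 4.5 Proof of Corollary 4

**(i)** Put $\pi=n/(m_1m_2)$. By passing to subsequences, we may assume that $\pi\to0$ or that $\pi$ is bounded away from zero.

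Suppose $\pi\to0$. If the statements in Theorem 1 hold, Steps 3 and 5 of its proof show that every subdesign $H$ of size $m_1'\times m_2'$ satisfies
$$|H|-K(m_1'+m_2')\le\dim\mathcal N(H)=\sum_Q(p_Q-K)(q_Q-K)\le\#\{\text{4-cycles in }H\},\tag{16}$$
where the sum is over the blocks of $H$.

Take a fixed submatrix with $m_i'=\lceil\theta m_i\rceil$, where $\theta=(1+\varepsilon)K(m_1+m_2)/n\le1$. Both $m_i'$ have order $1/\pi$. The mean of $|H|$ is asymptotic to $(1+\varepsilon)K(m_1'+m_2')$. Its variance is at most its mean, because occupancy indicators are negatively correlated. The expected number of 4-cycles is at most $(m_1'm_2')^2\pi^4=O(1)$. So (16) fails with probability tending to one.

Suppose instead that $\pi$ is bounded away from zero. Take $\lfloor m_1/(K+1)\rfloor$ disjoint submatrices of size $(K+1)\times(K+1)$. The number that receive more than $(K+1)^2$ observations tends to infinity in probability. Given the totals, their tables of counts are independent.

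In each such submatrix, the observations other than the last cover all entries with probability bounded below in terms of $K$. At least one position for the last observation then makes a given $2\times2$ minor of the counts nonzero, since one position increases the minor and another decreases it. Hence (C2) fails with probability tending to one.

**(ii)** Counting paths of length at most three from the endpoints of $e_\ell$ shows that the expected number of observations in $E(e_\ell)$ is at most
$$1+2\sum_{k=1}^3(n/m_1)^k\le C_3 .$$
Let $W$ count the indices $\ell$ for which this number exceeds $D$. Then $\mathbb EW\le C_3n/D$. By the path count at the end of Section 4.4, moving one observation changes $W$ by at most a constant depending on $D$. The bounded differences inequality gives $W\le2C_3n/D$ with probability tending to one.

The expected numbers of repeated pairs of positions and of 4-cycles are $O(1)$. For a large fixed $D$, it follows that with probability tending to one
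$$N\ge\frac{1+\varepsilon/2}{1+\varepsilon}\,n\ge(1+\varepsilon/2)K(m_1+m_2).$$
Theorem 3 then gives $\operatorname{bias}(M)\ge c'n$ for all $M$ under consideration.

Finally, $\|\hat\mu\|_w\le\|y\|_w$ because $S(\Omega)$ is a cone, and $\mathbb E\|y\|_w^2\le(1+B^2)n$. Therefore
$$\mathrm{df}(M)\le n\sqrt{1+B^2},\qquad \mathbb E\|\hat\mu-M_\Omega\|_w^2\le(2+4B^2)n,$$
and the claim follows. ∎
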